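# Unbiased Calibration with Bounded Weights on a Large Number of Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

*Abstract:* Survey weights are expected to stay close to the design weights, to reproduce known totals, to be unbiased and to reduce the variance for many study variables at once. We show that these requirements are compatible in large dimension when the auxiliary variables are known for every unit. The method is logit calibration with one deterministic offset per unit. For any log-concave design with inclusion probabilities bounded below, and under a moment condition on the calibration variables, their number $r$ may be a small fixed fraction of the sample size $n$. The weights always lie within prescribed bounds, they are exactly design-unbiased, and they are exactly calibrated except with exponentially small probability. For bounded residuals, the estimated mean differs from the infeasible difference estimator by a term of order $\sqrt r/n$, and a lower bound of the same order is given. We then prove that known totals cannot replace unit-level information. Under simple random sampling of at most half the population, the Horvitz-Thompson weights are the only nonnegative, unbiased and label-free weights computable from totals. Under one-per-stratum sampling, the totals of many more than $\sqrt n$ variables can be useless to every estimator, although the unit-level values remove almost all the variance.

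## 1. Introduction

Calibration (Deville and Särndal, 1992) produces a single set of weights that reproduces known totals and serves for all the variables of a survey. With few auxiliary variables, the resulting estimator behaves like the difference estimator of Cassel, Särndal and Wretman (1976), which uses the unknown population regression coefficient. With many variables, this approximation deteriorates and some weights become negative. The usual remedies are bounds on the weights and relaxed constraints (Bardsley and Chambers, 1984; Rao and Singh, 1997).

Cardot, Goga and Shehzad (2017) proposed to calibrate on the first $r$ principal components of $p$ auxiliary variables. They proved equivalence with the difference estimator if $r^3/n\to0$ when the variables are known on the whole population, and if $p^3r^3/n\to0$ when only their totals are known. They expected the first condition to be improvable for high entropy designs. In practice they chose $r$ as large as positivity of the weights allows. Their work raises two questions. How many variables can one system of positive weights use efficiently? Is the gap between complete information and known totals real?

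The classical estimator has since been studied in growing dimension by Ta *et al.* (2020) and Chauvet and Goga (2022). Without a correct regression model, its bias need not be negligible once $r$ reaches $\sqrt n$. For completely randomized experiments, Lei and Ding (2021) passed this threshold with a bias correction, and Lu, Yang and Wang (2023) reached $r=o(n)$. Exactly unbiased regression estimators based on sample splitting go back to Mickey (1959). An *et al.* (2026) obtain unbiasedness and oracle equivalence for general prediction methods when the design can be split into conditionally independent folds. These constructions do not control the sign or the size of the weights. Sinai *et al.* (2026) treat strongly Rayleigh designs, with working models of restricted complexity. Ma, Wu and Zhang (2026) leave the debiasing of their calibration estimator for future research.

We show that bounded calibration weights can be made exactly unbiased, and that they are then efficient for $r=o(n)$ under a large class of unequal probability designs. To our knowledge, weights with all these properties were not known even for simple random sampling. We also show that the gap between the two kinds of information is real, and that no estimator can close it.

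The main proof combines leave-one-out perturbations with an Efron-Stein inequality, a strategy familiar in high-dimensional regression (El Karoui, 2018). For dependent sampling, this inequality comes from the spectral gap theorem of Anari *et al.* (2024).

Section 2 fixes the notation and Section 3 defines the weights. Their properties and the lower bound are stated in Section 4. Section 5 deals with the case where only totals are known, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Calibration and the Difference Estimator

A sample $s$ of fixed size $n$ is drawn from $U=\{1,\dots,N\}$ with inclusion probabilities $\pi_k>0$, and $E$ denotes the design expectation. We write $d_k=1/\pi_k$, $t_y=\sum_{k\in U}y_k$ and $\hat t_{yw}=\sum_{k\in s}w_ky_k$, so that $\hat t_{yd}$ is the Horvitz-Thompson estimator. Weights are *design-unbiased* if $E(w_k1_{k\in s})=1$ for all $k$, that is, if $\hat t_{yw}$ is unbiased for every study variable.

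Until Section 5, the calibration variables $z_k\in\mathbb R^r$ are known for all $k\in U$. Their first coordinate equals 1 and, after a linear transformation,
$$\frac1N\sum_{k\in U}z_kz_k^T=I_r .$$
They may be the original variables, their first principal components, or a combination of both as in partial calibration. No condition will be placed on $p$ or on the spacing of eigenvalues. The leverages $h_k=\|z_k\|^2/N$ lie in $[1/N,1]$ and sum to $r$.

Let $\beta=N^{-1}\sum_{k\in U}z_ky_k$ and $e_k=y_k-z_k^T\beta$. Our benchmark is the difference estimator
$$\tilde t_y^{\rm diff}=\hat t_{yd}-(\hat t_{zd}-t_z)^T\beta .$$
Replacing $\beta$ by the ridge coefficient $\beta/(1+\tau)$ defines $\tilde t_y^{\rm diff}(\tau)$ and the residuals $e_k(\tau)=(e_k+\tau y_k)/(1+\tau)$.

Put $D_s=N^{-1}(\hat t_{zd}-t_z)$ and $A_s=N^{-1}\sum_{k\in s}d_kz_kz_k^T$. Classical chi-square calibration satisfies
$$\frac1N\big(\hat t_{yw}-\tilde t_y^{\rm diff}\big)=-D_s^TA_s^{-1}\Big(\frac1N\sum_{k\in s}d_kz_ke_k\Big).\tag{2.1}$$
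The two vectors in this product typically have norms of order $\sqrt{r/n}$. They are correlated, which can create a bias of order $r/n$.

The bias of any weighted estimator is $\sum_k\{E(w_k1_{k\in s})-1\}y_k$. Its coefficients do not involve the study variable, and with complete information they can be evaluated before the survey. We choose the weights so that these coefficients vanish.

## 3. Calibration with Offsets

Fix a range $\rho\in(0,1]$, a ridge parameter $\tau\in(0,1]$ and nonrandom indicators $q_k\in\{0,1\}$. Units with $q_k=0$ keep their design weight. Let
$$\psi(u)=\rho\tanh(u/\rho),\qquad \Psi(u)=\rho^2\log\cosh(u/\rho).$$
Then $\Psi'=\psi$, and $1+\psi$ is the logit function of Deville and Särndal (1992) with bounds $1\pm\rho$. For offsets $a=(a_k)_{k\in U}$, with $a_k=0$ when $q_k=0$, define
$$L_s(a,\lambda)=\frac1N\sum_{k\in s}d_kq_k\Psi(a_k+z_k^T\lambda)+\lambda^TD_s+\frac\tau2\|\lambda\|^2 .$$
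We choose $a$ to minimize $J(a)=E\min_\lambda L_s(a,\lambda)$, so the offsets do not depend on the selected sample. With $\lambda_s$ the minimizer of $L_s(a,\cdot)$, the weights are
$$w_k=d_k\{1+q_k\psi(a_k+z_k^T\lambda_s)\},\qquad k\in s.\tag{3.1}$$

**Proposition 1.** *For any design, $J$ has a unique minimizer. The weights (3.1) are design-unbiased, they satisfy $|w_k/d_k-1|<\rho$, and*
$$\frac1N\Big(\sum_{k\in s}w_kz_k-t_z\Big)=-\tau\lambda_s .\tag{3.2}$$

The construction resembles the raking of a table whose rows are the possible samples and whose columns are the units. The multipliers $\lambda_s$ adjust the rows and the offsets adjust the columns. The function $J$ is convex, and one sample simulated from the frame gives the unbiased estimate $\big((w_k-d_k)1_{k\in s}/N\big)_k$ of its gradient. The offsets can therefore be approximated by stochastic gradient descent.

## 4. Properties of the Offset Calibration Estimator

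We use the following assumptions.

- (B1) The design is log-concave: $\Phi(\zeta)=E\prod_{k\in s}\zeta_k$ has a concave logarithm on $(0,\infty)^N$.
- (B2) There is $K\ge1$ such that $d_k\le KN/n$ for all $k$. We set $\gamma_0=\Pr(\|A_s\|>K)$, with the spectral norm.
- (B3) There is $\kappa\in(0,1]$ such that $N^{-1}\sum_{k\in U}|z_k^Tv|\ge\kappa$ for every unit vector $v$.

Every fixed-size strongly Rayleigh design satisfies (B1). This includes simple random, stratified, rejective and Sampford sampling (Brändén and Jonasson, 2012). Joint inclusion probabilities may vanish.

Under the usual condition $\pi_k\ge\delta>0$, assumption (B2) holds with $K=1/\delta$ and $\gamma_0=0$, whatever the variables. It also allows small sampling fractions. For simple random sampling with $\max_k\|z_k\|^2\le n/\log N$, the matrix Chernoff bound of Tropp (2011) gives $\gamma_0\le rN^{-K\log(K/e)}$.

Assumption (B3) is needed only to make the calibration error negligible. Some condition of this kind is unavoidable, since one cannot calibrate on a small post-stratum that the sample misses. By Hölder's inequality, (B3) follows from assumptions (A5) and (A6) of Cardot *et al.* (2017). Those assumptions force $r=O(\sqrt N)$, as one sees by applying (A6) in the direction of each auxiliary vector. In contrast, (B3) holds with high probability for Gaussian populations even when $r$ is a small multiple of $N$.

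For a number $\mu\in(0,1]$ specified below, we take
$$q_k=1\{\|z_k\|^2\le\eta n\},\qquad \eta=\frac{\rho^2\mu^4}{256K^4}.\tag{4.1}$$
The proportion of units with $q_k=0$ is at most $r/(\eta n)$. These units still enter the calibration equations.

**Proposition 2.** *Assume (B1) and (B2).*

*(i) Let $\mu=\tau$ and $\tau^2\ge N^4\gamma_0$. There is $C$, depending only on $K$ and $\rho$, such that for every study variable*
$$E\big(\hat t_{yw}-\tilde t_y^{\rm diff}(\tau)\big)^2\le\frac{C}{\mu^{6}}\,\frac{N^2}{n^2}\sum_{k\in U}h_ke_k(\tau)^2 .\tag{4.2}$$

*(ii) Assume also (B3) and let $\mu=\kappa^2/(1024K)$. There is $c>0$, depending only on $K$, $\kappa$ and $\rho$, with the following property. If $r\le cn$ and $\tau^2\ge N^4(\gamma_0+6e^{-cn})$, then (4.2) holds, and the calibration error (3.2) has norm at most $\tau$ with probability at least $1-\gamma_0-6e^{-cn}$.*

When $\pi_k\ge\delta$, part (i) makes no assumption on the calibration variables. Suppose that $N^{-1}\sum y_k^4$ and $N^{-1}\sum e_k^4$ are bounded. Since $\sum h_k^2\le r$, the sum in (4.2) is $O(\sqrt{rN})$. The choice $\tau=(r/n)^{1/16}$ then gives
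$$E\big(\hat t_{yw}-\tilde t_y^{\rm diff}\big)^2=o(n)\qquad\text{whenever } r/n\to0 .$$
If the variance of the difference estimator is of order $n$, the two estimators thus have the same asymptotic variance and the same limit distributions.

In part (ii) the constant in (4.2) does not depend on $\tau$, which may be exponentially small. This leads to our main result.

**Proposition 3.** *Assume (B1), (B3) and $\pi_k\ge\delta>0$. There are $c,C>0$, depending only on $\delta$, $\kappa$ and $\rho$, such that for $r\le cn$ there exist weights $w_k^*$, independent of the study variable, with the following properties.*

1. *$|w_k^*/d_k-1|<\rho$ for all $k\in s$ and all samples.*
2. *$E(w_k^*1_{k\in s})=1$ for all $k\in U$.*
3. *$\sum_{k\in s}w_k^*z_k=t_z$ with probability at least $1-e^{-cn}$.*
4. *For every study variable,*
$$E\big(\hat t_{yw^*}-\tilde t_y^{\rm diff}\big)^2\le C\sum_{k\in U}h_ke_k^2+e^{-cn}\sum_{k\in U}y_k^2 .$$

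The weights $w_k^*$ are obtained from (3.1) by an exponentially small correction, whose bias is cancelled on an independent event of exponentially small probability. Probabilities and expectations in Proposition 3 include this randomization.

For bounded residuals and bounded $N^{-1}\sum y_k^2$, the remainder on the scale of the mean is $O_p(\sqrt r/n)$. This should be compared with $r^{3/2}/n$ in Cardot *et al.* (2017) and with $r/n$ in (2.1). The next result shows that the order of the bound in property 4 cannot be improved, for any choice of calibration variables with $r\ge2$.

**Proposition 4.** *Consider simple random sampling with $N\ge3$ and $n\le N/2$. Let the $y_k$ be independent symmetric signs, with expectation denoted by $E_\xi$. Then $E_\xi\sum_kh_ke_k^2\le r$, while every estimator $\hat t$, linear or not, satisfies*
$$E_\xi E\big(\hat t-\tilde t_y^{\rm diff}\big)^2\ge (r-1)/2 .$$

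In particular, $r=o(n)$ is necessary for a mean squared remainder of order $o(n)$.

## 5. Calibration when Only the Totals are Known

Suppose now that the auxiliary vectors $x_k\in\mathbb R^p$ are observed only in the sample and that $t_x$ is known. The weights are then functions $w_k(s,x_s,t_x)$, where $x_s=(x_l)_{l\in s}$, and the offsets cannot be computed. The first result shows that the method has no counterpart in this setting, even for $p=1$.

**Proposition 5.** *Consider any design of size $n\le N/2$. Suppose that the weights $w_k(s,x_s,t_x)$ are nonnegative and design-unbiased for every population $(x_1,\dots,x_N)\in(\mathbb R^p)^N$. Then they remain design-unbiased when $t_x$ is replaced by an arbitrary fixed vector.*

*If the design is simple random sampling and $w_k$ depends only on $x_k$, on the unordered values of the other sampled units and on $t_x$, then $w_k=N/n$.*

For randomized weights, the statement applies to their conditional means given $s$. The condition $n\le N/2$ is sharp. For $N=2n-1$ and $p=1$, the weights $(N/n)\{1+\tanh(t_x-x_k-2\sum_{l\in s\setminus k}x_l)\}$ are positive, and by symmetry they are unbiased under simple random sampling.

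The second result allows any estimator, whether biased, nonlinear or based on negative weights.

**Proposition 6.** *Let $U$ consist of $n$ strata of three units, with one unit drawn uniformly and independently in each stratum. Suppose that $p/\sqrt n\to\infty$ and $p/n\to0$. There is a sequence of superpopulation models $\xi$, with $y_k=\pm1$ and $x_k=y_kv+\varepsilon_k$ for a loading vector $v$ and standard Gaussian vectors $\varepsilon_k$, such that:*

*(i) the Horvitz-Thompson estimator satisfies $E_\xi E(\hat t_{yd}-t_y)^2=(6+o(1))n$;*

*(ii) every estimator $\hat t$ computed from $s$, $(x_k,y_k)_{k\in s}$ and $t_x$ satisfies $E_\xi E(\hat t-t_y)^2\ge(6-o(1))n$;*

*(iii) the weights of Proposition 2(i), built on all the variables with a suitable $\tau$, satisfy $E_\xi E(\hat t_{yw}-t_y)^2=o(n)$.*

The auxiliary variables have a one-factor structure, which is the favorable case for principal components. The difficulty comes from a correlation within strata, which the design cannot reveal and which moves $t_x$ in the same direction as a change in $t_y$.

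The threshold $\sqrt n$ has the right order. If $p=o(\sqrt n)$, the residuals are bounded and $\|A_s^{-1}\|=O_p(1)$, then (2.1) is $o_p(n^{-1/2})$, and classical calibration needs only the totals.

## 6. Discussion and concluding remarks

With complete auxiliary information, bounded weights, unbiasedness and calibration can be obtained together, and they cost nothing to first order when $r=o(n)$. Principal components remain useful to bring the dimension into this range. With totals alone, a barrier at $\sqrt n$ can affect every estimator.

Our constants, in particular the threshold (4.1), are conservative, and we have not studied the method numerically. Systematic and cluster sampling do not satisfy (B1) in general. Variance estimation is not treated here; see Bouhadra and Dagdoug (2026) for the regression estimator. We also leave open whether, under simple random sampling, bounded and only asymptotically unbiased weights computed from totals can be efficient for all $p=o(n)$.

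## Appendix: Proofs

We write $\omega_k=d_k/N$, $\ell_k=\|z_k\|^2/n$ and $u_k=a_k+z_k^T\lambda_s$. For a variable $f$, let
$$\nu(f)=\frac1N\sum_{k\in U}f_k,\qquad \nu_s(f)=\sum_{k\in s}\omega_kf_k .$$
Then $\ell_k\ge1/n$, $\nu(\ell)=r/n$, and $E\nu_s(f)=\nu(f)$ for nonrandom $f$. The Cauchy-Schwarz inequality gives $\|\nu_s(zf)\|^2\le\|A_s\|\nu_s(f^2)$. Under (B2), $\omega_k\le K/n$ and $\nu_s(1)\le K$. We also use
$$\psi'=1-\psi^2/\rho^2\in(0,1],\qquad |\psi''|\le2\psi'/\rho .$$

### Proof of Proposition 1

Consider $EL_s(a,\lambda_s)$ as a function of the free offsets and of one vector $\lambda_s$ for each possible sample. Its Hessian form is
$$E\big[\nu_s\big(q\psi'(u)(\dot a+z^T\dot\lambda_s)^2\big)+\tau\|\dot\lambda_s\|^2\big],$$
which is positive definite because all the $\pi_k$ are positive. On a sublevel set the $\lambda_s$ are bounded since $\Psi\ge0$, and the $a_k$ are then bounded since $\Psi$ tends to infinity. Hence there is a unique minimizer. It is continuous in $\tau$ by the implicit function theorem.

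Differentiation in $a_k$ gives $E\{1_{k\in s}d_k\psi(u_k)\}=0$ when $q_k=1$, which is unbiasedness. Differentiation in $\lambda_s$ gives (3.2). The bounds follow from $|\psi|<\rho$. Taking expectations in (3.2), we also obtain $E\lambda_s=0$. $\square$

### Proof of Proposition 2

We first derive two inequalities from (B1). Since $\Phi$ is affine in each variable, $\partial_k\Phi=\lim_{\zeta_k\to\infty}\Phi/\zeta_k$. All nonzero iterated partial derivatives of $\Phi$ are therefore log-concave, which means that the design is strongly log-concave. The same is true of the law of $s\setminus k$ given $k\in s$.

Consider the Markov chain that deletes a uniformly chosen unit $j$ of $s$ and completes $s\setminus j$ to a sample chosen proportionally to its design probability. Theorem 1.1 of Anari *et al.* (2024) states that, for a strongly log-concave law on sets of size $n$, this chain has spectral gap at least $1/n$. Its Dirichlet form is $E\,{\rm Var}\{f(s)\mid s\setminus j\}$. Hence, for any real or vector function $f$ on subsets of $U$,
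$$E\|f(s)-Ef(s)\|^2\le E\sum_{j\in s}\|f(s\setminus j)-f(s)\|^2.\tag{A.1}$$
The same inequality holds conditionally on $k\in s$, with a sum over $j\ne k$. Next, $\log\Phi$ lies below its tangent at $(1,\dots,1)$, so for all real $b_k$,
$$E\exp\Big(\sum_{k\in s}b_k\Big)\le\exp\Big(\sum_{k\in U}\pi_k(e^{b_k}-1)\Big).\tag{A.2}$$

We use the following fact twice. If a strictly convex function has Hessian at least $m I_r$ on a closed ball of radius $b$, and a gradient of norm at most $mb$ at the center, then its minimizer lies in the ball. Indeed, its radial derivative is nonnegative on the boundary.

Keeping the offsets fixed, define $\lambda_{s'}$ for every subset $s'$ as the minimizer of $L_{s'}(a,\cdot)$. Let
$$H_s=\nu_s\big(q\psi'(u)zz^T\big)+\tau I_r,\qquad G=\{s:\|A_s\|\le K,\ H_s\succeq\mu I_r\}.$$
For $j,k\in s$, put $\Delta_j=\lambda_{s\setminus j}-\lambda_s$, $V_{kj}=z_k^T\Delta_j$ and
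$$Q_{kj}=q_k\{\psi(u_k+V_{kj})-\psi(u_k)-\psi'(u_k)V_{kj}\},$$
so that $|Q_{kj}|\le q_kV_{kj}^2/\rho$. The first lemma bounds the $n$ perturbations $\Delta_j$ jointly, in spectral norm.

**Lemma 1.** *Let $s\in G$ and $b=4K/(\mu\sqrt n)$. Then $\|\sum_{j\in s}\Delta_j\Delta_j^T\|\le b^2$ and, for every $f$,*
$$\sum_{j\in s}\nu_s(fQ_{\cdot j})^2\le\rho^{-2}Knb^4\,\nu_s(q\ell f^2).$$

*Proof.* We first show that $\|\Delta_j\|\le b$. The gradient of $L_{s\setminus j}$ at $\lambda_s$ is $-\omega_j\{1+q_j\psi(u_j)\}z_j$. Since $\omega_j\|z_j\|^2\le\|A_s\|\le K$, its norm is at most $2K/\sqrt n=\mu b/2$.

Deleting $j$ lowers the Hessian by at most $q_j\omega_j\|z_j\|^2\le K\eta\le\mu/256$. On the ball of radius $b$ around $\lambda_s$, each $u_k$ with $q_k=1$ moves by at most $b\sqrt{\eta n}\le\rho/4$, so $\psi'(u_k)$ is multiplied by at least $e^{-1/2}$. The Hessian of $L_{s\setminus j}$ is thus at least $(\mu/2)I_r$ on this ball, and $\|\Delta_j\|\le b$.

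Let $\sigma^2=\|\sum_j\Delta_j\Delta_j^T\|$. We have $\nu_s(V_{\cdot j}^2)\le Kb^2$ and $\sum_jV_{kj}^2\le\sigma^2n\ell_k$. By Cauchy-Schwarz,
$$\sum_j\nu_s(fQ_{\cdot j})^2\le\rho^{-2}\sum_j\nu_s(V_{\cdot j}^2)\,\nu_s(qf^2V_{\cdot j}^2)\le\rho^{-2}Knb^2\sigma^2\nu_s(q\ell f^2).\tag{A.3}$$
Subtracting the equations (3.2) for $s$ and $s\setminus j$ gives
$$H_s\Delta_j=\omega_jg_jz_j-\nu_s(zQ_{\cdot j}),\qquad g_j=1+q_j\psi(u_j+V_{jj})\in(0,2).$$
For a unit vector $v$, take $f_k=z_k^TH_s^{-1}v$. Then $\nu_s(f^2)\le K/\mu^2$ and
$$v^T\Delta_j=\omega_jg_jf_j-\nu_s(fQ_{\cdot j}).$$
The squares of the first terms sum to at most $4K^2/(n\mu^2)=b^2/4$. By (A.3) and $q\ell\le\eta$, the squares of the second terms sum to at most $16K^4\eta\sigma^2/(\rho^2\mu^4)=\sigma^2/16$. Taking the supremum over $v$ gives $\sigma\le b/2+\sigma/4$. So $\sigma\le b$, and (A.3) yields the second claim. $\square$

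**Lemma 2.** *If $\Pr(s\notin G)\le\tau^2N^{-4}$, then (4.2) holds and $\nu(q\psi(a)^2)\le Cr/(n\mu^2)$, where $C$ depends only on $K$ and $\rho$.*

*Proof.* Write $e$ for $e(\tau)$ in this proof, and note that $\nu(ze)=\tau\beta/(1+\tau)$. By (3.2),
$$R(s):=\frac1N\big(\hat t_{yw}-\tilde t_y^{\rm diff}(\tau)\big)=\nu_s(q\psi(u)e)-\lambda_s^T\nu(ze).$$
The last expression defines $R$ on all subsets. Both estimators are unbiased, so $ER(s)=0$. Since $\|z_k\|\le\sqrt N$ and $e_k^2\le N\nu(e^2)$, every subset $s'$ of size at most $n$ satisfies
$$\|\lambda_{s'}\|\le3K\sqrt N/\tau,\qquad |R(s')|\le4K\sqrt{N\nu(e^2)}/\tau.\tag{A.4}$$

*The individual weights.* If $q_k=1$, then $\psi(u_k)$ has mean zero given $k\in s$, by the choice of the offsets. The conditional form of (A.1) and Lemma 1 give
$$E\{\psi(u_k)^2\mid k\in s\}\le b^2n\ell_k+4nd_k\Pr(s\notin G)\le C\ell_k/\mu^2 .$$
Consequently, for nonrandom $f$,
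$$E\nu_s(q\psi(u)^2f^2)\le C\mu^{-2}\nu(\ell f^2).\tag{A.5}$$

*The offsets.* Since $E\lambda_s=0$, (A.1), Lemma 1 and (A.4) give $E\|\lambda_s\|^2\le rb^2+CnN^{-3}\le Cr/(n\mu^2)$. As $\psi$ is bounded and 1-Lipschitz,
$$\nu(q\psi(a)^2)\le2E\nu_s(q\psi(u)^2)+2KE\|\lambda_s\|^2+8K\Pr(s\notin G)\le\frac{Cr}{n\mu^2}.$$

*The remainder.* With $T_s=\nu_s(q\psi'(u)ze)-\nu(ze)$, we have
$$R(s\setminus j)-R(s)=T_s^T\Delta_j+\nu_s(eQ_{\cdot j})-\omega_jq_je_j\psi(u_j+V_{jj}).$$
On $G$, Lemma 1 and $V_{jj}^2\le b^2n\ell_j$ yield
$$\sum_{j\in s}\{R(s\setminus j)-R(s)\}^2\le\frac Cn\Big\{\frac{\|T_s\|^2}{\mu^2}+\frac{\nu_s(\ell e^2)}{\mu^4}+\nu_s(q\psi(u)^2e^2)\Big\}.$$
Moreover $(1-q\psi')^2\le1-q\psi'\le\ell/\eta+q\psi^2/\rho^2$, so on $G$
$$\|T_s\|^2\le2\|\nu_s(ze)-\nu(ze)\|^2+2K\nu_s\big(\{\ell/\eta+q\psi(u)^2/\rho^2\}e^2\big).$$
By (A.1), $E\|\nu_s(ze)-\nu(ze)\|^2\le K\nu(\ell e^2)$. Together with (A.5) and (4.1), this gives $E(1_G\|T_s\|^2)\le C\mu^{-4}\nu(\ell e^2)$.

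Now apply (A.1) to $R$. By (A.4), the samples outside $G$ contribute at most $CnN^{-3}\nu(e^2)\le C\nu(\ell e^2)/n$. Therefore $ER(s)^2\le C\nu(\ell e^2)/(n\mu^6)$. This is (4.2), because $\nu(\ell e^2)=n^{-1}\sum_kh_ke_k^2$. $\square$

When $\mu=\tau$, the condition $H_s\succeq\mu I_r$ always holds and $\Pr(s\notin G)=\gamma_0$. This proves part (i). Part (ii) needs a uniform deviation bound.

**Lemma 3.** *Let $t\in(0,1)$, and let $\phi_k$ be nonrandom 1-Lipschitz functions with $|\phi_k(0)|\le1$. There is $c=c(K,t)>0$ such that, if $r\le cn$,*
$$\Pr\Big(\|A_s\|\le K,\ \sup_{\|v\|=1}\big|(\nu_s-\nu)\big(\phi(z^Tv)\big)\big|>t\Big)\le2e^{-cn}.$$

*Proof.* Let $M=8K/t$, and take a $1/M$-net of the unit sphere with at most $(3M)^r$ points. When $\|A_s\|\le K$, replacing $v$ by its nearest net point changes the deviation by at most $2K/M$. Truncating $z_k^Tv$ at $\pm M$ changes it by at most $2K/M$ more, since truncation moves a number $x$ by at most $x^2/M$. The total change is at most $t/2$.

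Each truncated variable $f$ satisfies $|f_k|\le2M$. Apply (A.2) with $b_k=\pm x\omega_kf_k$ and $x=nt/(16KM^2)$. Then $|b_k|\le1$, so $e^{b_k}-1-b_k\le b_k^2$, and $\sum_k\pi_kb_k^2\le4KM^2x^2/n$. Markov's inequality gives
$$\Pr\{|(\nu_s-\nu)(f)|>t/2\}\le2\exp\{-nt^2/(64KM^2)\}.$$
A union bound over the net concludes the proof. $\square$

We now prove part (ii). Let $b_0=\rho\kappa/(8K)$ and $\theta=\mu b_0/(3K)$. Write $\alpha(\tau)=\nu(q\psi(a)^2)$, where $a$ is computed with the parameter $\tau$. We claim that, for $c$ small enough and any $\tau$,
$$\alpha(\tau)\le\theta^2\ \Longrightarrow\ \Pr\big(s\in G,\ \|\lambda_s\|\le1,\ A_s\succeq\mu I_r\big)\ge1-\gamma_0-6e^{-cn}.\tag{A.6}$$

Let $B=\{k:q_k=1,\ |a_k|\le\rho\}$. Since $\psi(\rho)^2\ge\rho^2/2$, we have $\nu(1_{B^c})\le r/(n\eta)+2\theta^2/\rho^2\le\kappa^2/4$. By (B3) and Cauchy-Schwarz, $\nu(1_B|z^Tv|)\ge\kappa/2$ for all unit vectors $v$.

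Apply Lemma 3 with $t=\theta^2$ to the functions $x\mapsto x$, $x\mapsto q_k\psi(a_k)^2$ and $x\mapsto1_B(k)|x|$. With the probability stated in (A.6), we have $\|A_s\|\le K$ and
$$\|D_s\|\le\theta^2,\qquad\nu_s(q\psi(a)^2)\le2\theta^2,\qquad\inf_{\|v\|=1}\nu_s(1_B|z^Tv|)\ge\kappa/4 .$$
On this event, take $\|\lambda\|\le b_0$ and let $F=\{k:|z_k^T\lambda|>\rho\}$. Then
$$\nu_s(1_F|z^Tv|)\le\nu_s(|z^T\lambda||z^Tv|)/\rho\le Kb_0/\rho=\kappa/8.$$
Hence $\nu_s(1_{B\setminus F}|z^Tv|)\ge\kappa/8$, and Cauchy-Schwarz gives
$$\nu_s\big(1_{B\setminus F}(z^Tv)^2\big)\ge\kappa^2/(64K)=16\mu .$$
In particular $A_s\succeq\mu I_r$. On $B\setminus F$ we have $\psi'(a_k+z_k^T\lambda)\ge\cosh^{-2}(2)>1/16$. So the Hessian of $L_s(a,\cdot)$ is at least $\mu I_r$ on the ball $\|\lambda\|\le b_0$. Its gradient at zero has norm at most $\theta^2+\sqrt{2K}\,\theta\le\mu b_0$. Thus $\|\lambda_s\|\le b_0\le1$ and $s\in G$, which proves (A.6).

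It remains to verify that $\alpha(\tau)\le\theta^2$, which we do by continuity. The $q_k$ do not depend on the ridge parameter, so $\alpha$ is continuous on $[\tau,1]$. Choose $c$ so small that the bound on $\alpha$ in Lemma 2 is at most $\theta^2/2$.

At parameter 1, we have $H_s\succeq I_r$ for all samples, so Lemma 2 gives $\alpha(1)\le\theta^2/2$. For any $\tau'\in[\tau,1]$, (A.6) and Lemma 2 show that $\alpha(\tau')\le\theta^2$ implies $\alpha(\tau')\le\theta^2/2$. Therefore $\alpha\le\theta^2/2$ on the whole interval. Part (ii) now follows from (A.6), Lemma 2 and (3.2). $\square$

### Proof of Proposition 3

Take $K=1/\delta$, so that $\gamma_0=0$ and $N\le Kn$. Use Proposition 2(ii) with range $\rho/2$, call its constant $c_1$, and set $\tau=e^{-c_1n/4}$. This choice is admissible for large $n$. We may assume that $n$ is large, because $1\le r\le cn$ and $c$ can be decreased.

By (A.6), the event $G_1=\{\|\lambda_s\|\le1,\ A_s\succeq\mu I_r\}$ has probability at least $1-6e^{-c_1n}$. Define
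$$w_k'=w_k+1_{G_1}\,\tau d_kz_k^TA_s^{-1}\lambda_s,\qquad\gamma=\frac{2\tau\sqrt N}{\rho\mu}<1 .$$
By (3.2), these weights are exactly calibrated on $G_1$. Also $|w'_k-w_k|\le d_k\rho\gamma/2$, so $m_k=E(w_k'1_{k\in s})-1$ satisfies $|m_k|\le\rho\gamma/2$.

Independently of $s$, take $w^*=w'$ with probability $1-\gamma$. Otherwise take
$$w^*_k=d_k\{1-(1-\gamma)m_k/\gamma\},\qquad k\in s.$$
Properties 1 and 2 follow directly, and property 3 holds because $\gamma$ is exponentially small. Finally,
$$E(\hat t_{yw^*}-\hat t_{yw})^2\le Cn\gamma\sum_ky_k^2,\qquad E\big(\tilde t_y^{\rm diff}(\tau)-\tilde t_y^{\rm diff}\big)^2\le C\tau^2\sum_ky_k^2,$$
by Cauchy-Schwarz and (A.1) respectively. Since $e_k(\tau)^2\le2e_k^2+2\tau^2y_k^2$, property 4 follows from (4.2). $\square$

### Proof of Proposition 4

The first claim follows from $E_\xi e_k^2=1-h_k$. Next, $\tilde t_y^{\rm diff}=\sum_{k\in U}(d_k1_{k\in s}-z_k^TD_s)y_k$, and the unobserved signs are independent of the data. Hence
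$$E_\xi E\big(\hat t-\tilde t_y^{\rm diff}\big)^2\ge E\sum_{k\notin s}(z_k^TD_s)^2 .$$
Fix $k$ and let $b_k=(Nh_k-1)/(N-1)\in[0,1]$. The quantity $z_k^TD_s$ is the sample mean of the values $z_k^Tz_l-1$, $l\in s$. On $U\setminus k$, these values have mean $-b_k$ and centered sum of squares $N(N-1)b_k(1-b_k)$. The variance formula for simple random sampling gives
$$E\{(z_k^TD_s)^2\mid k\notin s\}=b_k^2+\frac{N(N-1-n)}{n(N-2)}\,b_k(1-b_k)\ge b_k,$$
because $n\le N/2$. The result follows from $\Pr(k\notin s)\ge1/2$ and $\sum_kb_k\ge r-1$. $\square$

### Proof of Proposition 5

We use finite differences, as in the characterization problems of Kagan, Linnik and Rao (1973). Fix $k$, $x_k$ and $t\in\mathbb R^p$, and regard
$$F=\sum_{s\ni k}\Pr(s)\,w_k(s,x_s,t)-1$$
as a function of the other $N-1$ vectors. It vanishes when they sum to $t-x_k$. Every pair $(x_s,t)$ occurs in some population, so each term of the sum lies in $[0,1]$ and $F$ is bounded.

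Let $\partial_i^u$ be the difference operator for the shift $x_i\mapsto x_i+u$. Say that $F$ has degree at most $j$ if it is annihilated by all products of $j+1$ differences with distinct indices. Each term of $F$ involves $n-1$ vectors, so $F$ has degree at most $n-1$.

Suppose that $F$ has degree at most $j$, with $1\le j\le n-1$. Since $2j+1\le N-1$, any distinct indices $i_1,\dots,i_j$ can be completed by further distinct indices $i'_1,\dots,i'_j,i_0$. For arbitrary shifts $u_1,\dots,u_j$, let
$$F_1=\prod_{l=1}^j\big(\partial_{i_l}^{u_l}-\partial_{i'_l}^{u_l}\big)F .$$
This is a signed sum of values of $F$ at points that all have total $\sum_{i\ne k}x_i+\sum_lu_l$. It vanishes when that total equals $t-x_k$. By the degree bound, $F_1$ does not depend on $x_{i_0}$, so $F_1=0$ everywhere.

Apply $\prod_l\partial_{i_l}^{u_l}$ to $F_1$. Every term but one involves more than $j$ distinct indices, and we obtain $\prod_l(\partial_{i_l}^{u_l})^2F=0$. A bounded function annihilated by $(\partial_i^u)^2$ is annihilated by $\partial_i^u$, because a bounded arithmetic progression is constant. Using this $j$ times gives $\prod_l\partial_{i_l}^{u_l}F=0$, so $F$ has degree at most $j-1$. By induction $F$ is constant, hence zero. This is the first claim.

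The second claim follows by the completeness argument of Halmos (1946). With $x_k$ and $t$ fixed, we now have $\sum_{s\ni k}(w_k-N/n)=0$ for all populations. Let $0\le j\le n-1$, and assume that $w_k=N/n$ whenever fewer than $j$ of the other sampled vectors are nonzero. Give arbitrary nonzero values to $j$ units other than $k$, and zero to the remaining ones. Samples that miss one of these $j$ units contribute nothing to the sum. All other samples contribute the same amount, which must be zero. Induction on $j$ concludes the proof. $\square$

### Proof of Proposition 6

*The model.* Let $m=(p\sqrt n)^{1/2}$, so that $\sqrt n=o(m)$ and $m=o(p)$. Draw independently
$$v\sim\mathcal N(0,I_p/m),\qquad\theta\sim{\rm Unif}[-1/4,1/4],\qquad\alpha\sim{\rm Unif}[-m/n,m/n].$$
Given these, let the $y_k$ be independent signs with mean $\alpha$. Given also the $y_k$, the noise is centered Gaussian with unit variances, independent across coordinates and strata. In a stratum $\{i,j,l\}$, matching coordinates of $\varepsilon_i$ and $\varepsilon_j$ have correlation $\theta(y_i+y_j-y_l)/2$. These correlations are at most $3/8$ in absolute value, so the covariance matrices are positive definite. Set $x_k=y_kv+\varepsilon_k$.

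*Part (i).* Write $Y_1=\sum_{k\in s}y_k$ and $Y_0=\sum_{k\notin s}y_k$. Then $\hat t_{yd}-t_y=2Y_1-Y_0$, whose mean square is $6nE_\xi(1-\alpha^2)=(6+o(1))n$.

*Part (ii).* Let $\mathcal D=(s,(x_k,y_k)_{k\in s})$, $W=\sum_{k\in s}y_kx_k$ and $T=\sum_{k\notin s}x_k$. The available information is $(\mathcal D,T)$.

The sampled noise vectors are independent standard Gaussian, whatever the values of $v$, $\theta$, $\alpha$ and $y$. Given $\mathcal D$, the quantities $v$, $\theta$ and $(y_k)_{k\notin s}$ are therefore independent, $\theta$ is still uniform, and
$$v\sim\mathcal N\big(W/(n+m),\,I_p/(n+m)\big).$$
Suppose that $i$ is the sampled unit of the stratum $\{i,j,l\}$. Given $\varepsilon_i$, $y$ and $\theta$, the vector $\varepsilon_j+\varepsilon_l$ has mean $\theta y_i\varepsilon_i$ and covariance $\{2+\theta(y_j+y_l-y_i)-\theta^2\}I_p$. Summing over strata and using $\sum_{k\in s}y_k\varepsilon_k=W-nv$, we get
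$$T=\theta W+(Y_0-n\theta)v+\zeta,$$
where $\zeta$ is conditionally independent of $v$ and has law $\mathcal N(0,\{2n+\theta(Y_0-Y_1)-n\theta^2\}I_p)$. After integrating out $v$, the law of $T$ given $\mathcal D$, $Y_0=u$ and $\theta$ is
$$\mathcal N\Big(\frac{u+m\theta}{n+m}W,\ \sigma^2(u,\theta)I_p\Big),\qquad\sigma^2(u,\theta)=2n+\theta(u-Y_1)+\frac{u^2-2n\theta u-nm\theta^2}{n+m}.$$

With probability tending to one, $|Y_1|\le2m$ and $|Y_0|\le4m$. When $|Y_1|\le2m$ and $|u|\le4m$, we have uniformly
$$\sigma^2=2n+O(m),\qquad\partial_u\sigma^2=O(1),\qquad\partial_\theta\sigma^2=O(m).$$
Let $P_u$ be the mixture of these Gaussian laws over $\theta$. To compare $P_u$ with $P_{u'}$, pair $\theta$ with $\theta'=\theta-(u'-u)/m$. The unpaired mass is at most $2|u-u'|/m$. Paired laws have the same mean, and their variances differ by $O(|u-u'|)$. Pinsker's inequality gives, for $|u|,|u'|\le4m$,
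$$\|P_u-P_{u'}\|_{\rm TV}\le C|u-u'|\Big(\frac1m+\frac{\sqrt p}n\Big).$$
Draw $T^*$ from $P_{2Y_1}$, independently of $Y_0$ given $\mathcal D$, and set $T^*=0$ if $|Y_1|>2m$. Since $Y_0-2Y_1=O_p(\sqrt n)$, the total variation distance between the laws of $(\mathcal D,Y_0,T)$ and $(\mathcal D,Y_0,T^*)$ tends to zero.

We next find the conditional law of $t_y-3Y_1=(Y_0-2n\alpha)+2(n\alpha-Y_1)$ given $\mathcal D$. The conditional density of $\alpha$ is proportional to $(1+\alpha)^{(n+Y_1)/2}(1-\alpha)^{(n-Y_1)/2}$ on $[-m/n,m/n]$. The truncation is negligible, because $(m-|Y_1|)/\sqrt n\to\infty$ in probability. By the normal approximation to the beta law, $(n\alpha-Y_1)/\sqrt n$ is conditionally asymptotically $\mathcal N(0,1)$. Given also $\alpha$, the variable $(Y_0-2n\alpha)/\sqrt n$ is asymptotically $\mathcal N(0,2)$, uniformly in $\alpha$. So the conditional law of $(t_y-3Y_1)/\sqrt n$ converges weakly, in probability, to $\mathcal N(0,6)$.

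Fix $M>0$ and consider the bounded Lipschitz loss $\min\{(\hat t-t_y)^2/n,M\}$. Replacing $T$ by $T^*$ changes its expectation by $o(1)$, uniformly over estimators. Given $\mathcal D$, an estimator based on $(\mathcal D,T^*)$ is independent of $t_y$. For a standard normal $X$, the function $b\mapsto E\min\{(\sqrt6X-b)^2,M\}$ is minimal at $b=0$. Therefore
$$\liminf\ n^{-1}E_\xi E(\hat t-t_y)^2\ge E\min(6X^2,M).$$
Letting $M\to\infty$ proves (ii).

*Part (iii).* The polynomial $\Phi$ is a product of linear forms, so (B1) holds. Assumption (B2) holds with $K=3$ and $\gamma_0=0$. Let $z_k$ span the constant and all the auxiliary variables, so that $r\le p+1$. Comparing least squares with the coefficient $v/\|v\|^2$ gives
$$E_\xi\sum_ke_k^2\le E_\xi\sum_k\frac{(\varepsilon_k^Tv)^2}{\|v\|^4}=\frac{Nm}{p-2}=o(n).$$
By (A.1), the variance of $\tilde t_y^{\rm diff}(\tau)$ is at most $3\sum_ke_k(\tau)^2$. Since $e_k(\tau)^2\le2e_k^2+2\tau^2$, Proposition 2(i) yields
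$$E_\xi E(\hat t_{yw}-t_y)^2\le C\tau^2n+C\tau^{-6}\Big(\frac{Nm}{p-2}+p+1\Big).$$
This is $o(n)$ when $\tau$ tends to zero slowly enough. $\square$
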